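# Optimal Estimation of the Set of Maximizers of a Regression Function via Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptively placed noisy observations are needed to estimate the maximum of a $\beta$-Hölder function together with the whole set on which it is attained. Minsker (2013) solved this problem for unknown $\beta\le1$, up to a power of a logarithm that grows with the dimension. We give a procedure for unknown smoothness of any order whose sample size is optimal up to a constant factor, jointly in accuracy and confidence. Its output has a stronger property than near-optimality: every reported point is an exact maximizer of a small smooth perturbation of the function. This yields polynomially faster rates in the Hausdorff distance. Under quadratic growth around a set of maximizers of dimension $1\le k<d$, with $\beta>2$, the minimax rate is $(\log n/n)^{(\beta-1)/(2\beta+k)}$. We also prove that whenever the growth exponent is smaller than $\beta$, the set of maximizers has integer dimension and uniformly bounded Minkowski content.

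**Keywords:** Regression, set of maximizers, selective sampling, Hausdorff distance, adaptation, Łojasiewicz inequality.

## 1. Introduction

Consider a design point $X\in[0,1]^d$ with distribution $\Pi$, a real response $Y$, and the regression function $\eta(x)=\mathbb E(Y|X=x)$. A learner chooses where to sample and pays for each response. The objects to be estimated are $M=\max\eta$ and the set $L_M=\{x:\eta(x)=M\}$, which may be infinite.

Theorem 14 of Minsker (2013) assumes that $\eta$ is self-similar with unknown smoothness $\beta\in[\nu,1]$, and that $\mathrm{Vol}\{M-\eta\le t\}\le Kt^\gamma$. It provides estimators such that, with probability $1-\alpha$,

$$L_M\subseteq\hat L\subseteq\{x:\eta(x)\ge M-4\varepsilon\},\qquad|\hat M-M|\le\varepsilon. \tag{1}$$

They use $C\varepsilon^{-(2\beta+d-\beta\gamma)/\beta}\log^p\frac1{\varepsilon\alpha}$ responses, where the bound given for $p$ grows at least like $(d/\nu)^2$. An extension to $\beta>1$ is announced there without proof and described as often suboptimal.

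Much of the later work asks for a single near-optimal point. Grill et al. (2015) and Locatelli and Carpentier (2018) find one without knowing the smoothness, and Wang et al. (2019) treat known smoothness of any order, all up to logarithmic factors. Paquier et al. (2026) study the logarithmic factor on a full Hölder ball. Zhao (2026) gives nearly matching instance-dependent bounds for certifying such a point when a Lipschitz constant is known. Among set-valued results, the closest is that of Zheng et al. (2026). They recover near-optimal regions for known Matérn smoothness, up to logarithmic factors, with the error measured in function values as in (1).

For smooth functions, a guarantee in function values says too little about location. Near a quadratic maximum, (1) locates $L_M$ only to within $\sqrt\varepsilon$, which is at best of order $n^{-1/4}$. Polyak and Tsybakov (1990) reach $n^{-(\beta-1)/(2\beta)}$, but they need a unique nondegenerate maximizer. We know of no earlier result giving the optimal accuracy for a general set of maximizers of a smooth function.

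Our main result, Theorem 12, improves Minsker's theorem in three ways.

1. For $\beta\le1$ it gives $p=1$. When $\beta\gamma=d$ it gives $C\varepsilon^{-2}\log(1/\alpha)$, with no logarithm of $\varepsilon$. Both bounds are optimal even if $\beta$ is known.
2. It holds for all $\beta>0$. For $\beta>1$ every $x\in\hat L$ also satisfies $M-\eta(x)\le C\varepsilon^{1-1/\beta}\,\mathrm{dist}(x,L_M)$.
3. Suppose that $M-\eta\ge c\,\mathrm{dist}(\cdot,L_M)^\kappa$ with $1<\kappa<\beta$. Then $k=\dim L_M$ is an integer, and at fixed confidence the Hausdorff error is at most of order
$$\left(\frac{1+k\log n}{n}\right)^{\frac{\beta-1}{(\kappa-1)(2\beta+k)}}.$$
The procedure is given none of $\beta,\kappa,k$, and $L_M$ need not be a manifold. This rate is minimax for every integer $\kappa$ in this range and every $k<d$. We also find the minimax rate for every real $\kappa\ge\beta$.

The case $\kappa=2$, $k=0$ is the rate of Polyak and Tsybakov. For a circle of quadratic maxima in the plane and $\beta=4$, we obtain $(\log n/n)^{1/3}$. Up to logarithms, Minsker's theorem gives $n^{-1/7}$ in this example, and the announced extension would give $n^{-4/19}$.

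Section 2 sets up the model and outlines the method. Sections 3 and 4 contain the lower and upper bounds. A testing lemma and the theorem on the dimension of $L_M$ are proved in the appendices.

## 2. Notation, assumptions and overview of results

Let $I=[0,1]^d$. Distances, closed balls $B(x,t)$ and the Hausdorff distance $d_H$ refer to the maximum norm $\|\cdot\|$. We write $N(A,t)$ for the least number of balls of radius $t$ that cover $A$, and $\|g\|_A=\sup_A|g|$. Let $\mathcal D_m$ be the family of closed dyadic subcubes of $I$ with side $2^{-m}$. For $R\in\mathcal D_m$, let $3R$ be the concentric cube with three times the side, and put $R^*=3R\cap I$.

The learner draws each design point from a distribution that may depend on the past, and then receives a fresh response with law $P_{Y|X}$. Our procedure uses only the distributions $\Pi(\cdot|R)$ for dyadic $R$. The lower bounds allow arbitrary design points.

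The smoothness lies in a known interval, $0<\nu\le\beta\le\bar\beta$. Put $\ell=\lceil\beta\rceil-1$ and $r=\lceil\bar\beta\rceil-1$. Constants $c,C>0$ may depend on $d,\nu,\bar\beta$ and on the exponents and constants in the assumptions. They do not depend on the accuracy, the confidence, or the particular distribution $P$ of $(X,Y)$.

**Assumption 1** *For all $x$, $\mathbb E\left(e^{|Y|/T}\mid X=x\right)\le2$.*

This covers bounded responses and additive sub-exponential noise.

**Assumption 2** *The distribution $\Pi$ is known and has a density on $I$ with values in $[c_1,c_2]\subset(0,\infty)$.*

**Definition 1** *For a box $Q$, the class $\Sigma(\beta,B,Q)$ consists of the functions $g\in C^\ell(Q)$ such that $|g(y)-T_x(y)|\le B\|y-x\|^\beta$ for all $x,y\in Q$. Here $T_x$ is the Taylor polynomial of $g$ at $x$ of degree $\ell$. We omit $Q$ when $Q=I$.*

Let $q$ be a polynomial of degree at most $r$, and let the sides of $Q$ be comparable to $t$. Equivalence of norms and rescaling give

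$$\|\partial^aq\|_Q\le Ct^{-|a|}\|q\|_Q. \tag{2}$$

On such boxes, Definition 1 is equivalent, up to the constant, to $(\beta-\ell)$-Hölder continuity of the derivatives of order $\ell$. One direction is Taylor's formula. For the other, apply (2) to $T_x-T_y$ on a sub-box of size comparable to $\|x-y\|$ that contains both points.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/6,1/6]$ and is supported in $(-1/2,1/2)$. For vectors put $\chi(x)=\prod_i\chi(x_i)$. For a cube $Q$ with center $z$ and side $t$, put $\chi_Q(x)=\chi((x-z)/t)$.

**Lemma 2** *Let $Q_i$ be cubes of side $t\le3$ with centers in $I$ and disjoint interiors. Let $u_i\in\Sigma(\beta,B,Q_i\cap I)$ satisfy $|u_i|\le Bt^\beta$. Then $g=\sum_i\chi_{Q_i}u_i$ belongs to $\Sigma(\beta,CB)$, and $\|\partial^ag\|_I\le CBt^{\beta-|a|}$ for $|a|\le\ell$.*

**Proof** The Taylor polynomials of $u_i$ are bounded by $2Bt^\beta$ on $Q_i\cap I$. By (2), $|\partial^au_i|\le CBt^{\beta-|a|}$ for $|a|\le\ell$. The Leibniz rule gives both claims for each summand, extended by zero. At any two given points, at most two summands contribute. ■

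Let $N_m$ be the number of cubes $R\in\mathcal D_m$ with $\max_R\eta\ge M-2^{-\beta m}$.

**Assumption 3** *For some $s\in[0,d]$ and all $m\ge0$, $N_m\le K2^{sm}$.*

This bounds a near-optimality dimension in the sense of Bubeck et al. (2011). We will verify it through the implication

$$M-\eta\ge c\,\mathrm{dist}(\cdot,A)^\beta\ \text{ on }I\quad\Longrightarrow\quad N_m\le C\,N(A,2^{-m}), \tag{3}$$

which holds because every counted cube lies within $C2^{-m}$ of $A$.

Let $\bar p_R$ be the $L_2(\Pi(\cdot|R))$-projection of $\eta$ onto the polynomials of degree at most $r$. Let $\bar\eta_m$ equal $\bar p_R$ on each $R\in\mathcal D_m$; cube boundaries are ignored in $\|\cdot\|_\infty$. The next condition is the self-similarity assumption of Minsker (2013). We waive it at the top of the smoothness range, and hence whenever $\beta$ is known.

**Assumption 4** *Either $\beta=\bar\beta$, or $\|\eta-\bar\eta_m\|_\infty\ge B_22^{-\beta m}$ for all $m\ge1$.*

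Statements about $d_H$ require one more condition.

**Assumption 5** *For all $x\in I$, $M-\eta(x)\ge B_3\,\mathrm{dist}(x,L_M)^\kappa$.*

This is the Łojasiewicz inequality. Remark 15 of Minsker (2013) treats the case $\kappa=\beta\le1$.

**Definition 3** *The class $\mathcal Q(\beta,s)$ consists of the distributions with $\eta\in\Sigma(\beta,B_1)$ that satisfy Assumptions 1–4. Those that also satisfy Assumption 5 form $\mathcal Q(\beta,s,\kappa)$.*

**Remark 4** On a cube counted by $N_m$ we have $M-\eta\le C2^{-(\beta\wedge1)m}$. So the margin condition $\mathrm{Vol}\{M-\eta\le t\}\le Kt^\gamma$ implies Assumption 3 with $s=d-(\beta\wedge1)\gamma$. Conversely, $\mathrm{Vol}\{M-\eta\le2^{-\beta m}\}\le N_m2^{-dm}$, so the two conditions are equivalent for $\beta\le1$. In particular, with $\bar\beta=1$, Minsker's class $\mathcal P(\beta,\gamma)$ is contained in $\mathcal Q(\beta,d-\beta\gamma)$.

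All sample sizes will be expressed through

$$\Phi_s(h,\alpha)=h^{-(2\beta+s)}\left(s\log\frac1h+\log\frac1\alpha\right).$$

### 2.1. Overview of the estimation technique

A pilot sample gives a lower estimate of $\beta$ with error $O(1/\log(1/\varepsilon))$. Such an error changes all later bias bounds by only a constant factor. This use of self-similarity follows Giné and Nickl (2010) and Bull (2012). We then fit local polynomials and discard suboptimal cubes level by level, in the manner of Kleinberg et al. (2008), Bubeck et al. (2011) and Minsker (2013).

The faster Hausdorff rates come from the last step. Within a surviving cube, we keep only the points that exactly maximize some polynomial close to the fitted one. Every true maximizer passes this test, even though $\eta$ is not a polynomial. The resulting set can be much thinner than a cube. Rohde and Dümbgen (2013) observed a related gain of argmin confidence sets over near-optimal sets in a Brownian model.

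## 3. Lower bounds

**Theorem 5** *Let $0\le s<d$. Suppose that either $\kappa\ge\beta$, or $\kappa$ is an integer with $2\le\kappa<\beta$. Let $\Pi$ be uniform, let $T,B_1,K$ be large enough, and let $B_2,B_3$ be small enough. There are $c,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\alpha\le1/8$.*

*Suppose that for every $P\in\mathcal Q(\beta,s,\kappa)$ a procedure, with probability at least $1-\alpha$, uses at most $n$ responses and returns a set with $d_H(\hat L,L_M)\le\delta$. Then*

$$n\ge\begin{cases}c\,\Phi_s\left(\delta^{\kappa/\beta},\alpha\right),&\kappa\ge\beta,\\[2pt] c\,\Phi_{\lfloor s\rfloor}\left(\delta^{(\kappa-1)/(\beta-1)},\alpha\right),&\kappa<\beta.\end{cases}$$

We reduce estimation to $G$ simultaneous searches, each among $H$ locations. The next lemma is proved in Appendix A.

**Lemma 6** *Let $g_{ij}$, $i\le G$, $j\le H$, be functions bounded in absolute value by $a$, at most one of which is nonzero at any point. For $\sigma\in\{0,\dots,H\}^G$ let $\eta_\sigma=\eta_0+\sum_{i:\sigma_i\ne0}g_{i\sigma_i}$, and let the noise be standard normal. Suppose that under every $\sigma$ a procedure, with probability at least $1-\alpha\ge7/8$, uses at most $n$ responses and identifies $\{i:\sigma_i\ne0\}$. Then*

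$$n\ge\frac{GH}{10a^2}\log\frac G\alpha.$$

**Proof of Theorem 5** *Self-similarity.* Below we construct uniformly bounded functions $F_\sigma\ge0$ in $\Sigma(\beta,C)$ whose zero sets $Z_\sigma$ are nonempty and lie in $\{x_1\le1/3\}$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/3]$ and to 0 on $[1/2,\infty)$. Use standard normal noise and set

$$\eta_\sigma(x)=-\psi(x_1)F_\sigma(x)-(1-\psi(x_1))-(x_1-2/3)_+^\beta.$$

Then $\eta_\sigma\in\Sigma(\beta,C)$, $M=0$ and $L_M=Z_\sigma$. Since $-\eta_\sigma\ge\min(F_\sigma,1)$, lower bounds on $F_\sigma$ by powers of distances pass to $M-\eta_\sigma$.

For $m\ge1$, the dyadic interval of length $2^{-m}$ containing $2/3$ lies in $[1/2,1]$, and $2/3$ has relative position $1/3$ or $2/3$ in it. The function $t_+^\beta$ is not a polynomial near 0. By scaling, $\eta_\sigma$ is therefore at uniform distance at least $c2^{-\beta m}$ from all polynomials of degree at most $r$ on a cube over this interval. So the inequality in Assumption 4 holds. It remains to construct $F_\sigma$ and check Assumptions 3 and 5.

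*The case $\kappa\ge\beta$.* We use the regularized distance (Stein, 1970, Chapter VI, Theorem 2). For a nonempty closed set $A$ there is a function $\Delta_A\asymp\mathrm{dist}(\cdot,A)$, smooth off $A$, with $|\partial^a\Delta_A|\le C_a\,\mathrm{dist}(\cdot,A)^{1-|a|}$. The constants do not depend on $A$.

For $A\subseteq I$ and $b\in\{\beta,\kappa\}$, it follows that $|\partial^a\Delta_A^b|\le C\,\mathrm{dist}(\cdot,A)^{\beta-|a|}$ on $I\setminus A$ for $|a|\le\ell+1$. Hence $\Delta_A^b\in\Sigma(\beta,C)$. Indeed, compare the derivatives of order $\ell$ at $x$ and $y$ by the mean value theorem if $\|x-y\|\le\mathrm{dist}(x,A)/2$, and bound them separately otherwise.

Build a Cantor set $Z$ starting from $[0,1/3]^d$. If $s>0$, let $\rho=2^{-d/s}<1/2$, and repeatedly replace each cube by its $2^d$ corner cubes of relative side $\rho$. If $s=0$, let $\rho=1/4$ and keep only the corner cube at the origin. Generation $l$ consists of $\rho^{-sl}$ cubes of side $t_l=\rho^l/3$.

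Put $\omega=1/2-\rho$, and take the largest $l$ with $\omega t_l>2\delta$. Let $Z_0$ be the set of centers of the $G=\rho^{-sl}$ cubes of generation $l$. Distinct cubes of this generation are at distance at least $\omega t_l$, and so are $Z_0$ and $Z$. Moreover $N(Z\cup Z_0,t)\le Ct^{-s}$ for $t\le1$.

Let $l'=\lceil l\kappa/\beta\rceil$ and $h=t_{l'}\asymp\delta^{\kappa/\beta}$. Let $w_{i1},\dots,w_{iH}\in Z$ be the lowest vertices of the cubes of generation $l'$ inside the $i$-th cube of generation $l$. Then $GH\asymp h^{-s}$. The cubes $Q_{ij}$ with center $w_{ij}$ and side $\omega h$ are disjoint and miss $Z_0$. Define

$$F_0=\Delta_{Z\cup Z_0}^\beta+\Delta_{Z_0}^\kappa,\qquad F_\sigma=F_0+\sum_{i:\sigma_i\ne0}\chi_{Q_{i\sigma_i}}\left(\Delta_{\{w_{i\sigma_i}\}}^\beta-F_0\right).$$

On $Q_{ij}\cap I$ we have $F_0\le C(h^\beta+t_l^\kappa)\le Ch^\beta$. Thus each perturbation is bounded by $Ch^\beta$, and $F_\sigma\in\Sigma(\beta,C)$ by Lemma 2.

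On $Q_{i\sigma_i}$, the function $F_\sigma$ is pointwise a convex combination of $F_0$ and $\Delta^\beta_{\{w_{i\sigma_i}\}}$. Therefore $Z_\sigma=Z_0\cup\{w_{i\sigma_i}:\sigma_i\ne0\}$, and

$$F_\sigma\ge c\,\mathrm{dist}(\cdot,Z_\sigma)^\kappa,\qquad F_\sigma\ge c\,\mathrm{dist}(\cdot,Z\cup Z_0)^\beta.$$

The first inequality gives Assumption 5. The second gives Assumption 3 by (3).

If $d_H(\hat L,Z_\sigma)\le\delta$, then $\sigma_i\ne0$ exactly when $\hat L$ comes within $\delta$ of $\{w_{i1},\dots,w_{iH}\}$. Since $\log G\ge cs\log(1/h)$, Lemma 6 gives $n\ge c\,\Phi_s(h,\alpha)$.

*The case $\kappa<\beta$.* We localize a linear tilt, the perturbation used for a unique optimum by Polyak and Tsybakov (1990). Let $k=\lfloor s\rfloor\le d-1$. Put $o=1/6$ for even $\kappa$ and $o=0$ for odd $\kappa$. Use the coordinates

$$v=x_1-o,\qquad w=(x_2-o,\dots,x_{d-k}-o),\qquad z=(x_{d-k+1},\dots,x_d).$$

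The function $F_0=|v|^\kappa+\sum_j|w_j|^\kappa$ coincides with a polynomial on $I$.

Let $\tau=3\delta$ and $h=1/\lfloor\tau^{-(\kappa-1)/(\beta-1)}\rfloor$. Then $\tau^{\kappa-1}\le h^{\beta-1}$, and $\tau\le h/6$ for small $\delta$. Divide $[0,1]^k$ into $G=h^{-k}$ cubes of side $h$ with centers $z_i$. For $\sigma\in\{0,1\}^G$ put

$$a(z)=\tau\sum_i\sigma_i\,\chi\Big(\frac{z-z_i}h\Big),\qquad F_\sigma=F_0+\chi\Big(\frac{(v,w)}h\Big)\left((\kappa-1)a^\kappa-\kappa a^{\kappa-1}v\right).$$

For $k=0$ this means $G=1$ and $a=\tau\sigma_1$.

Let $Q_i$ be the cube with center $(0,0,z_i)$ and side $h$. Since $\kappa\ge2$, the perturbation belonging to $i$ has the form $\chi_{Q_i}u_i$ with $u_i$ smooth. The derivatives of $u_i$ of order $j\le\ell+1$ are at most $C\tau^{\kappa-1}h^{1-j}\le Ch^{\beta-j}$. So the perturbations are again bounded by $Ch^\beta$, and $F_\sigma\in\Sigma(\beta,C)$ by Lemma 2.

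By Taylor's formula, on $I$,

$$v^\kappa-\kappa a^{\kappa-1}v+(\kappa-1)a^\kappa=\kappa(\kappa-1)(v-a)^2\int_0^1(1-\theta)|a+\theta(v-a)|^{\kappa-2}d\theta\ge c|v-a|^\kappa,$$

because $\inf_{b\in\mathbb R}\int_0^1(1-\theta)|b+\theta|^{\kappa-2}d\theta>0$. Where $\chi((v,w)/h)<1$, we have $\|(v,w)\|\ge h/6\ge a$, and hence $F_0\ge2^{-\kappa}\|(v-a,w)\|^\kappa$. Taking the convex combination gives

$$F_\sigma\ge c\,\|(v-a(z),w)\|^\kappa\quad\text{on }I.$$

Also $F_\sigma$ vanishes on the graph $\{v=a(z),\,w=0\}$, which is therefore $Z_\sigma$. This proves Assumption 5. The graph has a bounded Lipschitz constant, so (3) gives Assumption 3 with exponent $k\le s$.

If $d_H(\hat L,Z_\sigma)\le\delta$, then $\sigma_i=1$ exactly when $\hat L$ comes within $\delta$ of $(\tau,0,z_i)$. Lemma 6 with $H=1$ gives $n\ge c\,\Phi_k(h,\alpha)$. ■

**Corollary 7** *Take the constants of Theorem 5 for $\kappa=\beta$, and let $\varepsilon$ be small and $\alpha\le1/8$. Achieving (1) with probability $1-\alpha$ over $\mathcal Q(\beta,s)$, $s<d$, requires $c\,\Phi_s(\varepsilon^{1/\beta},\alpha)$ responses. For $\beta\le1$ the same holds over Minsker's class $\mathcal P(\beta,\gamma)$, with $s=d-\beta\gamma$.*

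**Proof** For $\kappa=\beta$, (1) implies $d_H(\hat L,L_M)\le(4\varepsilon/B_3)^{1/\beta}$. The functions constructed above satisfy the inequality in Assumption 4. For $\beta\le1$ they also satisfy the margin condition, by Remark 4. ■

## 4. Upper bounds

### 4.1. Preliminary results

For $R\in\mathcal D_m$, let $(\phi_i)$ be an orthonormal basis of the polynomials of degree at most $r$ in $L_2(\Pi(\cdot|R))$. From $n$ independent observations with $X_t\sim\Pi(\cdot|R)$, form

$$\hat p_R=\sum_i\Big(\frac1n\sum_{t=1}^nY_t\phi_i(X_t)\Big)\phi_i.$$

We regard $\hat p_R$ and $\bar p_R$ as polynomials on all of $\mathbb R^d$.

**Proposition 8** *There are constants $C_0\ge(d+1)2^{\bar\beta}$ and $C_1$, depending only on $d,\bar\beta,c_1,c_2$, with the following properties. First,*

$$\|\bar p_R-\eta\|_{R^*}\le C_0B_12^{-\beta m}.$$

*Second, for $\tau>0$ and $u\in(0,1)$, a sample of size $n(\tau,u)=\lceil C_1(1+T^2/\tau^2)\log(2/u)\rceil$ gives $\|\hat p_R-\bar p_R\|_{R^*}\le\tau$ with probability at least $1-u$.*

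**Proof** By Assumption 2 and equivalence of norms, $\|\phi_i\|_{3R}\le C$. For $z\in R$ we have $\bar p_R-T_z=\sum_i\langle\eta-T_z,\phi_i\rangle\phi_i$ and $\|\eta-T_z\|_{R^*}\le B_12^{\beta(1-m)}$. This proves the first claim. The variables $Y\phi_i(X)$ have sub-exponential norm at most $CT$. Bernstein's inequality and a union bound over the basis prove the second. ■

**Lemma 9** *Let $R\in\mathcal D_m$ and $x\in L_M\cap R$. There is a polynomial $q$ of degree at most $r$ with $q(x)=\max_{R^*}q$ and $\|q-\eta\|_{R^*}\le C_0B_12^{-\beta m}$.*

**Proof** Put $t=2^{1-m}$, so that $\|y-x\|\le t$ on $R^*$. For $\beta\le2$ take $q=T_x$. It is constant if $\beta\le1$. Otherwise it is affine, and $\nabla\eta(x)\cdot(y-x)\le0$ for $y\in I$ because $x$ is a maximizer and $I$ is convex.

For $\beta>2$ we have $r\ge2$, and we take

$$q(y)=T_x(y)-B_1t^{\beta-2}\sum_i(y_i-x_i)^2.$$

On $R^*$ this gives $q\le\eta\le M=q(x)$ and $|q-\eta|\le(d+1)B_1t^\beta$. ■

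The next theorem shows that a growth exponent below $\beta$ restricts the shape of $L_M$. We write $\mathcal H^k$ for the Hausdorff measure. The proof is in Appendix B.

**Theorem 10** *Let $\eta\in\Sigma(\beta,B_1)$ satisfy Assumption 5 with $\kappa<\beta$. Then the Hausdorff dimension $k$ of $L_M$ is an integer, $0<\mathcal H^k(L_M)\le C$, and*

$$N(L_M\cap B(x,t),\delta)\le C(t/\delta)^k\qquad\text{for all }x\text{ and all }0<\delta\le t.$$

*The constant $C$ depends only on $d,\beta,\kappa,B_1,B_3$.*

The condition $\kappa<\beta$ is sharp, since $\eta=-\Delta_A^\beta$ has an arbitrary nonempty closed set $A\subseteq I$ as its set of maximizers.

Two related facts are known. For interior maxima of $C^2$ functions with $\kappa=2$, the set $L_M$ is locally a manifold (Rebjock and Boumal, 2023). For $C^\infty$ functions satisfying a Łojasiewicz inequality, smooth points are dense in the zero set (Thom, 1967). Under Theorem 10 the set may be singular, as is the cross on which $(x_1-\frac12)^2(x_2-\frac12)^2$ vanishes.

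### 4.2. Model selection

Let $j_0$ be the least positive integer with $C_0B_12^{-\nu j_0}\le B_2/2$. Set

$$m_0=\left\lceil\frac{\log_2(1/\varepsilon)}{2\bar\beta+d}\right\rceil,\qquad m_1=m_0+j_0,\qquad\tau_0=\frac{B_2}8\,2^{-\bar\beta m_0}.$$

For every cube of $\mathcal D_{m_0}\cup\mathcal D_{m_1}$, compute $\hat p_R$ from $n(\tau_0,\alpha2^{-dm_1-2})$ responses. Call the two piecewise polynomial estimators $\hat\eta_{m_0}$ and $\hat\eta_{m_1}$. Put $U=4\|\hat\eta_{m_1}-\hat\eta_{m_0}\|_\infty/B_2$, and let $\hat\beta$ be $-m_0^{-1}\log_2U$ truncated to $[\nu,\bar\beta]$.

**Proposition 11** *Let $P\in\mathcal Q(\beta,s)$ and $\varepsilon,\alpha\le1/2$. This step uses at most $C\varepsilon^{-2}\log(1/\alpha)$ responses. With probability at least $1-\alpha/2$,*

$$\beta-C/m_0\le\hat\beta\le\beta.$$

**Proof** The number of responses is at most

$$C2^{(2\bar\beta+d)m_0}\Big(m_0+\log\frac1\alpha\Big)\le\frac C\varepsilon\log\frac1{\varepsilon\alpha}\le\frac C{\varepsilon^2}\log\frac1\alpha.$$

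With probability at least $1-\alpha/2$, all the fitted polynomials are within $\tau_0$ of their means. The bias bound of Proposition 8 then gives $U\le(1+8C_0B_1/B_2)2^{-\beta m_0}$. This is the lower bound on $\hat\beta$.

The upper bound is trivial if $\beta=\bar\beta$. Otherwise Assumption 4 and the choice of $j_0$ give $\|\bar\eta_{m_1}-\bar\eta_{m_0}\|_\infty\ge B_22^{-\beta m_0}/2$. Subtracting $2\tau_0$ shows that $U\ge2^{-\beta m_0}$. ■

### 4.3. Estimation procedure and its analysis

**Algorithm 1.** The input is $\varepsilon$, $\alpha$, the interval $[\nu,\bar\beta]$, and the bounds $T,B_1,B_2$.

1. Compute $\hat\beta$ as in Section 4.2. Set $\varepsilon_m=2C_0B_12^{-\hat\beta m}$, $J=\min\{m\ge0:10\varepsilon_m\le\varepsilon\}$ and $\mathcal A_0=\{I\}$.
2. For $m=0,\dots,J$:
   - For each $R\in\mathcal A_m$, compute $\hat p_R$ from $n\left(\varepsilon_m/2,\ \alpha2^{m-J-2}/|\mathcal A_m|\right)$ new responses.
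   - Set $\hat M_m=\max_{R\in\mathcal A_m}\max_R\hat p_R$.
   - Set $\mathcal A_m'=\{R\in\mathcal A_m:\max_R\hat p_R\ge\hat M_m-2\varepsilon_m\}$.
   - Let $\mathcal A_{m+1}$ consist of the dyadic children of the cubes in $\mathcal A'_m$.
3. Return $\hat M=\hat M_J$ and

$$\hat L=\bigcup_{R\in\mathcal A'_J}\Big\{x\in R:\ q(x)=\max_{R^*}q\ \text{ for some polynomial }q\text{ with }\deg q\le r,\ \|q-\hat p_R\|_{R^*}\le2\varepsilon_J\Big\}.$$

**Theorem 12** *Let $P\in\mathcal Q(\beta,s)$ with $\nu\le\beta\le\bar\beta$, and let $\varepsilon,\alpha\in(0,1/2]$. With probability at least $1-\alpha$, all of the following hold.*

*(a) We have $L_M\subseteq\hat L\subseteq\{x:\eta(x)\ge M-\varepsilon\}$ and $|\hat M-M|\le\varepsilon$. The number of responses satisfies*

$$n\le C\varepsilon^{-\frac{2\beta+s}\beta}\left(s\log\frac1\varepsilon+\log\frac1\alpha\right). \tag{4}$$

*(b) Every $x\in\hat L$ is a global maximizer of $\eta+g$ for some $g\in\Sigma(\beta,C)$ with $\|g\|_I\le\varepsilon$. If $\beta>1$, then*

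$$M-\eta(x)\le C\varepsilon^{1-1/\beta}\,\mathrm{dist}(x,L_M)\qquad\text{for all }x\in\hat L. \tag{5}$$

*(c) Under Assumption 5, $d_H(\hat L,L_M)\le C\varepsilon^{1/\kappa}$. If in addition $1<\kappa<\beta$, then*

$$d_H(\hat L,L_M)\le C\varepsilon^{\frac{\beta-1}{\beta(\kappa-1)}},$$

*and (4) holds with $s$ replaced by the integer $k=\dim L_M\le\lfloor s\rfloor$.*

**Remark 13** For $s<d$, the bound (4) matches Corollary 7. To reach Hausdorff accuracy $\delta$, take $\varepsilon\asymp\delta^\kappa$ if $\kappa\ge\beta$, and $\varepsilon\asymp\delta^{\beta(\kappa-1)/(\beta-1)}$ if $\kappa<\beta$. The sample size then matches Theorem 5 up to a constant. Since the lower bounds allow procedures that know all the parameters, adaptation costs only a constant factor. Assumption 3 always holds with $s=d$, so the second part of (c) needs no margin condition.

**Proof** Conditionally on the past, level $m$ has a fit with $\|\hat p_R-\bar p_R\|_{R^*}>\varepsilon_m/2$ with probability at most $\alpha2^{m-J-2}$. These probabilities sum to at most $\alpha/2$. We work on the event that no such fit occurs and that the conclusion of Proposition 11 holds. Since $\hat\beta\le\beta$,

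$$\|\hat p_R-\eta\|_{R^*}\le\varepsilon_m\qquad\text{for }R\in\mathcal A_m,\ m\le J. \tag{6}$$

Since $\hat\beta\ge\nu$, we have $J\le Cm_0$, and so $2^{(\beta-\hat\beta)J}\le C$. With $h=2^{-J}$, this and the definition of $J$ give

$$\varepsilon_m\asymp2^{-\beta m}\quad(m\le J),\qquad h^\beta\asymp\varepsilon. \tag{7}$$

*Coverage.* Suppose that $\mathcal A_m$ contains every cube of $\mathcal D_m$ that meets $L_M$, as it does for $m=0$. Then (6) gives $|\hat M_m-M|\le\varepsilon_m$, and all these cubes belong to $\mathcal A_m'$. So the property passes to $m+1$. It also follows that

$$\max_R\eta\ge M-4\varepsilon_m\qquad\text{for }R\in\mathcal A_m'. \tag{8}$$

In particular $|\hat M-M|\le\varepsilon$. Any $x\in L_M$ lies in some $R\in\mathcal A'_J$, and the polynomial of Lemma 9 is within $2\varepsilon_J$ of $\hat p_R$ on $R^*$. Hence $L_M\subseteq\hat L$.

*Sample size.* By (7) there is a constant integer $i_0$ with $4\varepsilon_m\le2^{-\beta(m-i_0)}$ for $m\le J$. By (8), if $m\ge i_0$, the ancestor at level $m-i_0$ of any $R\in\mathcal A_m'$ is counted by $N_{m-i_0}$. Therefore $|\mathcal A_m|\le C2^{sm}$ for all $m\le J$. The loop uses at most

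$$C\sum_{m=0}^J2^{(2\beta+s)m}\Big(sJ+\log\frac1\alpha+J-m\Big)\le C2^{(2\beta+s)J}\Big(sJ+\log\frac1\alpha\Big)$$

responses. Together with (7) and Proposition 11, this proves (4).

*The perturbation.* Let $x\in\hat L$, with $R$ and $q$ as in step 3. By (6), $\|q-\eta\|_{R^*}\le3\varepsilon_J$. Since $q(x)=\max_{R^*}q$, (8) gives $|q(x)-M|\le7\varepsilon_J$. Thus

$$u=q-q(x)+M-\eta$$

satisfies $\|u\|_{R^*}\le10\varepsilon_J\le\varepsilon$.

The function $u$ is the sum of $T_x-\eta$ and a polynomial bounded by $Ch^\beta$ on $R^*$. By (2), $u\in\Sigma(\beta,C,R^*)$. Lemma 2 shows that $g=\chi_{3R}u$ belongs to $\Sigma(\beta,C)$. Moreover

$$\eta+g=(1-\chi_{3R})\,\eta+\chi_{3R}\,(M+q-q(x))\le M\quad\text{on }I,$$

with equality at $x$, because $\chi_{3R}=1$ on $R$. So $x$ maximizes $\eta+g$, and $M-\eta(x)=g(x)\le\varepsilon$. This completes (a) and the first claim of (b).

Now let $\beta>1$. Lemma 2 bounds the first derivatives of $g$ by $Ch^{\beta-1}$. For $z\in L_M$, the last display gives $g(z)\le0$. Hence

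$$M-\eta(x)=g(x)\le g(x)-g(z)\le Ch^{\beta-1}\|x-z\|,$$

which is (5).

*Hausdorff distance.* Since $L_M\subseteq\hat L$, it suffices to bound $\mathrm{dist}(x,L_M)$ for $x\in\hat L$. Combining Assumption 5 with (a) gives the first bound in (c). Combining it with (5) gives the second.

If $\kappa<\beta$, then $M-\eta\ge B_3\,\mathrm{dist}(\cdot,L_M)^\beta$. By (3) and Theorem 10, $N_m\le C2^{km}$, so the count above applies with $k$ in place of $s$. Finally, $N(L_M,2^{-m})\le N_m\le K2^{sm}$ shows that $k\le s$. ■

**Remark 14** Minsker's theorem allows the a priori bounds on the constants to grow slowly as $\varepsilon\to0$. The same is possible here. Run Algorithm 1 with $T=B_1=1/B_2=b$, where $2\le b\le1/\varepsilon$ and these bounds are valid. Then $2^{j_0}\le Cb^{2/\nu}$, $\beta-\hat\beta\le C(\log b)/m_0$ and $J\le Cm_0$. So the constants in (7), and hence in (4), are at most $Cb^C$. With $b=\log\log(1/\varepsilon)$ no bounds need to be known. For each fixed $P$ and all small $\varepsilon$, part (a) then holds with an extra factor $(\log\log(1/\varepsilon))^C$.

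## 5. Concluding remarks

The problem changes at $\kappa=\beta$. For $\kappa\ge\beta$ the set of maximizers may be fractal, and accuracy in function values determines the Hausdorff rate. For $1<\kappa<\beta$ the dimension is an integer, and our rate is governed by the accuracy of first derivatives.

For non-integer $\kappa<\beta$ we have proved only the upper bound, and we do not claim that its exponent is optimal. For odd $\kappa<\beta$ the lower bound uses maximizers at or near the boundary of $I$; for even $\kappa$ it does not rely on the boundary. We have not addressed the cost of computing the semialgebraic set $\hat L$.

## Appendix A. Proof of Lemma 6

By truncating and padding, we may assume that exactly $n$ responses are used. Let $P_\sigma$ be the law of the whole experiment. Because the perturbations are nonzero on disjoint sets, $dP_\sigma/dP_0=\prod_{i:\sigma_i\ne0}\Lambda_{i\sigma_i}$, where

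$$\log\Lambda_{ij}=\sum_{t=1}^n\Big(g_{ij}(X_t)\,(Y_t-\eta_0(X_t))-\tfrac12g_{ij}(X_t)^2\Big).$$

Put $D=na^2/(2GH)$. The Kullback–Leibler divergences from $P_0$ to the $GH$ alternatives with a single perturbation sum to at most $na^2/2$. So one of them is at most $D$. Each of these alternatives is at total variation distance at least $3/4$ from $P_0$. Pinsker's inequality gives $D\ge1$.

Let $\Lambda_i=H^{-1}\sum_j\Lambda_{ij}$. If $\sigma_i=0$, then $\mathbb E_\sigma\Lambda_i=1$, and Jensen's inequality gives

$$\mathbb E_\sigma(-\log\Lambda_i)\le\frac1{2H}\,\mathbb E_\sigma\sum_{t,j}g_{ij}(X_t)^2.$$

Since $|\log x|\le x-\log x$, it follows that for every $\sigma$

$$\mathbb E_\sigma\sum_{i:\sigma_i=0}|\log\Lambda_i|\le G+GD\le2GD.$$

Now draw the $\sigma_i$ independently, equal to 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,H\}$. With probability at least $1/2$, at least $G/2$ coordinates vanish. With probability at least $3/4$, the last sum is at most $8GD$. On the intersection, which has probability at least $1/4$, convexity gives

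$$\sum_ie^{-|\log\Lambda_i|}\ge\frac G2e^{-16D}. \tag{9}$$

Given the data, the $\sigma_i$ are independent, and $\sigma_i\ne0$ has probability $\Lambda_i/(1+\Lambda_i)$. So any decision about whether $\sigma_i=0$ is wrong with posterior probability at least $\frac12e^{-|\log\Lambda_i|}$. The event (9) depends only on the data. Consequently

$$\alpha\ge\frac14\left(1-\exp\Big(-\frac G4e^{-16D}\Big)\right).$$

As $4\alpha\le1/2$, this yields $\frac G4e^{-16D}\le-\log(1-4\alpha)\le8\alpha$. Therefore $\log(G/\alpha)\le16D+\log32\le20D$, which is the claim. ■

## Appendix B. Proof of Theorem 10

We use two facts from real algebraic geometry (van den Dries, 1998, Chapters 2 and 3). A set defined by a first-order formula built from polynomial inequalities is semialgebraic. For a fixed formula with real parameters, its number of connected components is bounded independently of the parameters. We call sets *tame* if they are given by finitely many fixed formulas of this kind. Below, these formulas depend only on $d,\beta,\kappa$.

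Replacing a smooth function by its Taylor polynomials and applying entropy bounds for tame sets is Yomdin's method. Part (ii) of the next lemma is a form of Vitushkin's bound. See Yomdin and Comte (2004) for both.

**Lemma 15** *Let $S\subset\mathbb R^j$ be compact, tame, and contained in a ball of radius $t$. Let $0<u\le t$.*

*(i) The set of points outside $S$ within distance $u$ of $S$ has volume at most $Cut^{j-1}$.*

*(ii) We have $N(S,u)\le C\sum_{V\subseteq\{1,\dots,j\}}u^{-|V|}\,\mathrm{Vol}(\pi_VS)$. Here $\pi_V$ is the projection onto the coordinates in $V$, volumes are $|V|$-dimensional, and the term $V=\emptyset$ equals 1.*

**Proof** (i) Thicken $S$ by $u$ in one coordinate direction at a time. Each line in that direction meets the current set in boundedly many intervals. By Fubini's theorem, each step adds volume at most $Cut^{j-1}$.

(ii) Take a uniformly shifted grid of mesh $u$. For a closed grid cube meeting $S$, choose a face $F$ of least dimension that meets $S$, allowing the cube itself. Then $S$ misses the relative boundary of $F$. So the relative interior of $F$ contains a whole component of the intersection of $S$ with the affine span of $F$. Each face belongs to at most $2^j$ cubes. Hence the number of cubes meeting $S$ is at most $C$ times the number of such affine spans meeting $S$. The expectation of the latter number is the stated sum. ■

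Define the *scale* of a distance $\varrho>0$ to be the integer $i$ with $2^{-i-1}<\varrho\le2^{-i}$.

**Lemma 16** *Let $F\subset\mathbb R^d$ be finite. If the distances from each point of $F$ to the other points have at most $q$ different scales, then $|F|\le8^{dq}$.*

**Proof** We use induction on $q$; the case $q=0$ is trivial. If $F$ has diameter $D>0$, split it into at most $8^d$ parts of diameter at most $D/8$. Each point of $F$ is at distance at least $D/2$ from some other point, and the scale of that distance does not occur within its part. So each part satisfies the hypothesis with $q-1$. ■

**Proof of Theorem 10** Write $Z=L_M$. Fix a rational $b\in(\kappa,\beta]$, and put $\mu=b/\kappa-1>0$. For $x\in Z$ define the compact tame sets

$$W_x=\{y\in I:M-T_x(y)\le B_1\|y-x\|^b\},\qquad S(x,t)=W_x\cap B(x,t).$$

Definition 1 shows that $Z\subseteq W_x$, and that $M-\eta(y)\le2B_1\|y-x\|^b$ on $W_x$. By Assumption 5,

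$$\mathrm{dist}(y,Z)\le A\|y-x\|^{1+\mu}\quad\text{for }y\in W_x,\qquad A=(2B_1/B_3)^{1/\kappa}. \tag{10}$$

Fix $t_*\le1$ with $At_*^\mu\le1/2$.

Let $(\mathrm P_j)$ be the statement that $N(Z\cap B(x,t),\delta)\le C(t/\delta)^j$ for all $x$ and all $0<\delta\le t$. Clearly $(\mathrm P_d)$ holds. We will show that for integers $j\ge1$

$$(\mathrm P_j)\ \text{ and }\ \mathcal H^j(Z)=0\quad\Longrightarrow\quad(\mathrm P_{j-1}).$$

This proves the theorem. Indeed, descend from $d$ to the first $k$ with $\mathcal H^k(Z)>0$, which exists because $Z\ne\emptyset$. Then $(\mathrm P_k)$ holds, and it implies $\mathcal H^k(Z)\le C$. So assume $(\mathrm P_j)$ and $\mathcal H^j(Z)=0$.

*Step 1: the sets $S(x,t)$ have small projections.* Let $x\in Z$ and $t\le t_*$, and let $\pi$ be a projection onto $j$ coordinates. Put $t_i=2^{-i}t$ and $Z_i=Z\cap B(x,4t-4t_i)$. Let $E_i\subseteq Z_i$ be a maximal set with pairwise distances greater than $t_i$. By $(\mathrm P_j)$, $|E_i|\le C2^{ij}$. Define

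$$S_i=\bigcup_{z\in E_i}S(z,t_i).$$

Then $S_0=S(x,t)$ and $Z_i\subseteq S_i$.

By (10), each point of $S_i$ is within $At_i^{1+\mu}\le t_{i+1}$ of a point of $Z$. That point is within $4t-4t_i+t_i+t_{i+1}\le4t-4t_{i+1}$ of $x$, so it belongs to $Z_{i+1}\subseteq S_{i+1}$. Apply Lemma 15(i) to each set $\pi S(z,t_{i+1})$, $z\in E_{i+1}$. This gives

$$\mathrm{Vol}(\pi S_i)\le\mathrm{Vol}(\pi S_{i+1})+C2^{ij}t_i^{j+\mu}=\mathrm{Vol}(\pi S_{i+1})+C2^{-i\mu}t^{j+\mu}.$$

The set $\pi S_i$ lies within $t_i$ of the compact null set $\pi Z$, so its volume tends to zero. Summing over $i$ yields $\mathrm{Vol}(\pi S(x,t))\le Ct^{j+\mu}$.

It follows that every projection of $S(x,t)$ onto $j'\ge j$ coordinates has volume at most $Ct^{j'+\mu}$. Lemma 15(ii) now gives

$$N(S(x,t),\theta t)\le C\left(\theta^{-(j-1)}+\theta^{-d}t^\mu\right)\le C\theta^{-(j-1)}\qquad\text{for }t^{\mu/d}\le\theta\le1. \tag{11}$$

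Iterating (11) would lose a constant at each iteration. The next two steps avoid this loss.

*Step 2: a random tube meets $W_x$ at few scales.* Fix $\delta>0$. Let $\Gamma$ be a $(j-1)\times d$ matrix with independent entries uniform on $[-1,1]$; for $j=1$ it is the zero map. For $v\ne0$, the coordinates of $\Gamma v$ are independent, with densities at most $1/(2\|v\|)$. Therefore

$$\|\Gamma v\|\le d\|v\|,\qquad\Pr(\|\Gamma v\|\le u)\le(u/\|v\|)^{j-1}. \tag{12}$$

For $x\in Z$ consider the tame set of radii

$$D_x=\{\|y-x\|:\ y\in W_x,\ \|\Gamma(y-x)\|\le\delta\}.$$

Let $\delta\le t\le t_*$ and $\theta=\max(t^{\mu/d},\delta/t)$. By (11), the set $\{y\in W_x:t/2\le\|y-x\|\le t\}$ can be split, independently of $\Gamma$, into at most $C\theta^{-(j-1)}$ pieces of diameter at most $2\theta t$.

Say that a piece is *hit* if it contains a point $y$ with $\|\Gamma(y-x)\|\le\delta$. In that case any fixed point $w$ of the piece satisfies $\|\Gamma(w-x)\|\le(2d+1)\theta t$. Since $\|w-x\|\ge t/2$, (12) shows that a piece is hit with probability at most $C\theta^{j-1}$. The expected number of hit pieces is thus at most $C$.

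If $[t/2,t]\subseteq D_x$, at least $1/(4\theta)$ pieces are hit, because each piece accounts for radii in an interval of length at most $2\theta t$. Markov's inequality gives

$$\Pr\left([t/2,t]\subseteq D_x\right)\le C\left(t^{\mu/d}+\delta/t\right).$$

Choose a large constant $\lambda$ and a small constant $t_{**}\le t_*$ so that these bounds sum to at most $1/2$ over all $t=2^{-i}\in[\lambda\delta,t_{**}]$. Call $x$ *good* if none of these intervals $[t/2,t]$ is contained in $D_x$. Each $x\in Z$ is good with probability at least $1/2$.

Let $x$ be good. Each of these intervals that meets $D_x$ contains a boundary point of $D_x$. By tameness, there are boundedly many boundary points. Also, only boundedly many numbers $2^{-i}\in(\delta,1]$ fall outside $[\lambda\delta,t_{**}]$. Hence the elements of $D_x$ greater than $\delta$ have at most $q$ different scales, for a constant $q$.

*Step 3: counting.* Let $t\ge\delta$, and let $E\subseteq Z\cap B(x_0,t)$ be a maximal set with pairwise distances greater than $\delta$. By averaging, there is a matrix $\Gamma$ for which at least half of the points of $E$ are good. Split $\Gamma B(x_0,t)$ into at most $C(t/\delta)^{j-1}$ cells of diameter at most $\delta$.

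Let $F$ be the set of good points of $E$ that $\Gamma$ maps into a given cell. For distinct $x,y\in F$ we have $y\in Z\subseteq W_x$ and $\|\Gamma(y-x)\|\le\delta$. So $\|y-x\|$ is an element of $D_x$ greater than $\delta$. Step 2 and Lemma 16 give $|F|\le8^{dq}$. Summing over the cells,

$$N(Z\cap B(x_0,t),\delta)\le|E|\le C(t/\delta)^{j-1}.$$

This is $(\mathrm P_{j-1})$. ■
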